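# Constantly Many Random Features: A Constant versus Exponential Gap in Dimension Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct classes of at most $2^n$ binary hypotheses on $n$-bit inputs for which every exact linear representation has dimension $2^{\Omega(\sqrt n)}$. Yet a randomized embedding of dimension $\mathrm{poly}(1/\varepsilon)$, independent of $n$, represents them up to error $\varepsilon$ under every input distribution. For every fixed $\varepsilon$, this improves both sides of the $O(n^4/\varepsilon)$ versus $2^{\Omega(n^{1/4})}$ separation of Kamath, Montasser and Srebro. The hypotheses are total functions, so we obtain a quantitative form of the "infinite" distribution-independent gap that they asked for.

## 1 Introduction

A hypothesis class can be learned by a linear method once we have a feature map under which its members become halfspaces. The least dimension of such a map is the dimension complexity $\mathsf{dc}$, or sign-rank, and lower bounds on it are a classical way of showing the limits of linear learning (Ben-David et al., 2002). A learner, however, may draw its features at random and may tolerate a small error $\varepsilon$. Kamath, Montasser and Srebro (2020) introduced the probabilistic dimension complexity $\mathsf{dc}_\varepsilon$ to account for this. How much does a lower bound on $\mathsf{dc}$ tell us about $\mathsf{dc}_\varepsilon$? If $\mathsf{dc}$ is exponentially large, must the number of random features at least grow with the input length?

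For classes of size $2^n$ on $n$-bit inputs, Kamath et al. combined results of Alman and Williams (2017) and Chattopadhyay and Mande (2018) to obtain $\mathsf{dc}_\varepsilon=O(n^4/\varepsilon)$ and $\mathsf{dc}\ge 2^{\Omega(n^{1/4})}$. They asked whether the gap can be infinite. Bun and Juvekar (2026) recently showed that intersections of two halfspaces give $\mathsf{dc}_{1/3}=O(\sqrt n)$ and $\mathsf{dc}\ge2^{\Omega(\sqrt n)}$. The larger lower bound $2^{\Omega(n^{1-\delta})}$ holds for constant-depth circuits (Sherstov and Wu, 2019), where probabilistic polynomials (Beigel et al., 1991) give a quasi-polynomial upper bound on $\mathsf{dc}_\varepsilon$. All of these upper bounds grow with $n$.

Chornomaz, Moran and Waknine (2025) obtained an infinite gap for *partial* classes, namely halfspaces with a margin, whose sign-rank is unbounded (Hatami, Hosseini and Meng, 2023). Such examples cannot have exponential dimension complexity, since a constant margin implies $\mathsf{dc}=O(n)$ by random projection.

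In this paper we give total classes with
$$\mathsf{dc}_\varepsilon\le(1/\varepsilon)^{O(1)}\qquad\text{and}\qquad\mathsf{dc}\ge2^{\Omega(\sqrt n)}$$
(Theorem 2). This matches the lower bound of Bun and Juvekar while reducing the probabilistic dimension from $O(\sqrt n)$ to a constant, and a single class works for all $\varepsilon$. So even an exponential lower bound on $\mathsf{dc}$ does not rule out linear learning with a constant number of features.

Our construction (Section 4) takes a vote among many constant-dimensional threshold tests, nearly all of which agree. The use of such a gapped majority for sign-rank lower bounds is due to Bouland et al. (2017). The individual tests are modeled on the matrices of constant sign-rank and exponentially small discrepancy of Hatami, Hosseini and Lovett (2020). The lower bound uses the method of Forster (2002), with a witness matrix in the spirit of Razborov and Sherstov (2010).

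Most of the work goes into removing the promise that the tests agree. As in the cheat sheet method (Aaronson et al., 2016), we add a certificate of the promise to the input. Gavinsky (2026) and Wang and Wu (2026) verify such certificates by linear queries, using the fully linear PCPs of Boneh et al. (2019). Wang and Wu thereby obtain a total function with an efficient randomized protocol and no large monochromatic rectangles. The cost of locating a cheat sheet grows with the number of cells, which we cannot afford. In Section 3 we give certificates that are verified with a constant number of queries.

We think of $\varepsilon$ as a small constant and do not optimize the power of $1/\varepsilon$.

**Notations.** We write $[N]=\{1,\dots,N\}$, and $\mathbf 1$ for the all-ones vector. Expectations over finite sets are uniform unless stated otherwise. The dual of a vector space $A$ is $A^*$. The operator norm of a matrix is $\|\cdot\|$. It is at most the largest absolute row or column sum (Schur's bound).

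## 2 Exact versus Probabilistic Dimension Complexity

We use the definitions of Kamath et al. (2020), specialized to the 0/1 loss.

**Definition 1.** Let $\mathcal H\subseteq\{1,-1\}^{\mathcal X}$.

- $\mathsf{dc}(\mathcal H)$ is the least $d$ admitting maps $\varphi:\mathcal X\to\mathbb R^d$ and $w:\mathcal H\to\mathbb R^d$ with $h(x)\langle w(h),\varphi(x)\rangle>0$ for all $h,x$.
- $\mathsf{dc}_\varepsilon(\mathcal H)$ is the least $d$ admitting a random map $\varphi:\mathcal X\to\mathbb R^d$ such that, for every distribution $\mathcal D$ on $\mathcal X$ and every $h\in\mathcal H$,
$$\mathbb E_\varphi\Big[\inf_{w\in\mathbb R^d}\ \Pr_{x\sim\mathcal D}\big[h(x)\langle w,\varphi(x)\rangle\le0\big]\Big]\le\varepsilon .$$
- $\mathsf{dc}^{\rm pt}_\varepsilon(\mathcal H)$, the probabilistic sign-rank, is the least $d$ admitting a random pair of maps $(\varphi,w)$ into $\mathbb R^d$ with $\Pr[h(x)\langle w(h),\varphi(x)\rangle\le0]\le\varepsilon$ for all $h,x$.

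Clearly $\mathsf{dc}_\varepsilon\le\mathsf{dc}_\varepsilon^{\rm pt}\le\mathsf{dc}$.

**Theorem 2 (Constant versus Exponential Gap).** *For all sufficiently large $n$ and $\mathcal X=\{1,-1\}^n$, there is a class $\mathcal H\subseteq\{1,-1\}^{\mathcal X}$ with $|\mathcal H|\le2^n$ such that, for all $\varepsilon\in(0,1/2)$,*
$$\mathsf{dc}_\varepsilon(\mathcal H)\le\mathsf{dc}^{\rm pt}_\varepsilon(\mathcal H)\le(1/\varepsilon)^{O(1)}\qquad\text{and}\qquad\mathsf{dc}(\mathcal H)\ge2^{\Omega(\sqrt n)}.$$
*The implied constants are absolute.*

The theorem is proved in Section 4. Placing these classes on disjoint domains gives the following.

**Corollary 3 (Infinite Gap).** *There is a class of total binary functions on a countable domain with $\mathsf{dc}=\infty$ and $\mathsf{dc}_\varepsilon\le(1/\varepsilon)^{O(1)}$ for all $\varepsilon\in(0,1/2)$.*

Requiring $\varphi$ to be deterministic in the definition of $\mathsf{dc}_\varepsilon$ gives the *$\varepsilon$-approximate sign-rank* of Chornomaz et al. (2025). Bindua et al. (2026, Problem 1.14) ask how it compares with probabilistic sign-rank. Their rectangle theorem shows that our embeddings have to be random.

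**Corollary 4 (Randomness is Needed).** *For each fixed $\varepsilon\in(0,1/2)$, the classes constructed for Theorem 2 have $\varepsilon$-approximate sign-rank $\Omega(n^{1/4}/\sqrt{\log n})$.*

Both corollaries are proved in Appendix D.

## 3 Certificates with Constant Verification Cost

For a vector $e$ divided into blocks, let $|e|$ be its number of nonzero blocks. We need certificates that $|e|$ is small, with two competing properties. A few linear queries must recognize the valid certificates. Nevertheless, some *signed* combination of valid certificates must look uniformly random.

**Lemma 5 (Certificates of Sparsity).** *For every integer $\ell\ge1$ and every $\gamma>0$, there are $\beta>0$ and a power $q$ of $4$ such that the following holds for all sufficiently large powers $g$ of $\sqrt q$. There are an $\mathbb F_q$-vector space $W$ of dimension $O(g^2)$ and a set $\mathsf{Cert}\subseteq(\mathbb F_q^g)^{\ell g}\times W$ such that:*

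*(i) If $(e,w)\in\mathsf{Cert}$, then $|e|\le2g$.*

*(ii) For every $\varepsilon\in(0,1/2)$, a randomized algorithm making $O(\log(1/\varepsilon))$ adaptive queries decides membership in $\mathsf{Cert}$, with error at most $\varepsilon$ on every input. A query returns the value of one $\mathbb F_q$-linear functional of $(e,w)$.*

*(iii) If $|e|\le g$, there is a function $\omega_e:W\to\mathbb R$, supported on $\{w:(e,w)\in\mathsf{Cert}\}$, such that for every nontrivial additive character $\chi$ of $W$,*
$$\sum_w\omega_e(w)=1,\qquad\sum_w|\omega_e(w)|\le2^{\gamma g},\qquad\Big|\sum_w\omega_e(w)\chi(w)\Big|\le2^{-\beta g}.$$

*The implied constants depend only on $\ell$.*

The proof is in Appendix C, and its outline is as follows. A certificate contains several corrupted copies of a two-dimensional codeword $c$, together with a proof of sparsity masked by $c$. Some copies are corrupted row by row, and others column by column. The corruption in each copy is a multiple of an algebraic function, so it disappears at the zeros of that function.

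We arrange that these functions always have many zeros. A clean row of one copy then lets us verify the same row of the column-corrupted copies, and vice versa. This gives (ii). For (iii), we show that a linear functional can be noticeably biased only by relying on a specific zero. A signed sieve weight cancels every such bias.

## 4 The Hypothesis Class

Fix a constant $\Delta$ such that, for every $N$, there is a multigraph on $[N]$ of maximum degree at most $\Delta$ in which each set $S$ of at most $N/2$ vertices has at least $|S|$ outgoing edges (see Hoory et al., 2006). Apply Lemma 5 with $\ell=100\Delta$ and $\gamma=1/40$. For a large power $g$ of $\sqrt q$, put
$$N=200g,\qquad Q=q^g,\qquad B=Q^{1/2},\qquad\Omega=[B]\times\mathbb Z_Q^N\times W.$$
Fix such a graph on $[N]$ and orient its edges, of which there are at most $\ell g$. Also fix a bijection $\iota:\mathbb Z_Q\to\mathbb F_q^g$.

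For $\alpha\in\mathbb Z_Q^N$, let $\mathrm{enc}(\alpha)\in(\mathbb F_q^g)^{\ell g}$ consist of the blocks $\iota(\alpha_i-\alpha_j)$, one for each edge $(i,j)$, padded with zero blocks. Put
$$e(\alpha,\alpha')=\mathrm{enc}(\alpha)-\mathrm{enc}(\alpha').$$
This vector does not change when a multiple of $\mathbf 1$ is added to $\alpha$. With $\delta=\alpha-\alpha'$, its block at $(i,j)$ is nonzero exactly when $\delta_i\ne\delta_j$.

If $|e(\alpha,\alpha')|\le2g$, then $\delta$ takes a single value, denoted $\mathrm{maj}(\delta)$, on at least $0.99N$ coordinates. Indeed, if no value occurred more than $N/2$ times, at least $N/2$ edges would join different values. So some value occurs more than $N/2$ times, and expansion bounds the number of remaining coordinates by $2g$.

Both hypotheses and instances are indexed by $\Omega$. The hypothesis $h=(a,\alpha,v)$ labels the instance $x=(b,\alpha',v')$ by $1$ if
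$$\big(e(\alpha,\alpha'),\,v-v'\big)\in\mathsf{Cert}\qquad\text{and}\qquad\big(\mathrm{maj}(\alpha-\alpha')-ab\big)\bmod Q\in[0,Q/2),\tag{1}$$
and by $-1$ otherwise. By Lemma 5(i), the second condition is well defined whenever the first holds. Call this class $\mathcal H_g$.

**Proposition 6.** *$\mathsf{dc}^{\rm pt}_\varepsilon(\mathcal H_g)\le(1/\varepsilon)^{O(1)}$ for all $\varepsilon\in(0,1/2)$.*

**Proposition 7.** *$\mathsf{dc}(\mathcal H_g)\ge2^{\Omega(g)}$. Moreover, every monochromatic rectangle of the matrix $(h(x))_{h,x\in\Omega}$ contains at most a $2^{-\Omega(g)}$ fraction of its entries.*

For Proposition 6 (Appendix A), we verify the certificate, find a coordinate holding the majority value, and apply a polynomial of degree five. For Proposition 7 (Appendix B), we build a matrix that agrees in sign with the labels and is exponentially close to the averaging operator, although almost all labels are $-1$.

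**Proof of Theorem 2.** We have $\log_2|\Omega|\le c_0g^2$ for an absolute constant $c_0$. Take the largest power $g$ of $\sqrt q$ with $c_0g^2\le n$, so that $g=\Theta(\sqrt n)$. Compose the hypotheses of $\mathcal H_g$ with a surjection $\{1,-1\}^n\to\Omega$. This only repeats instances, so Propositions 6 and 7 give the two bounds. ∎

## 5 Summary

We showed that a total class can have constant probabilistic dimension complexity at every fixed error, independently of the input distribution, while its exact dimension complexity is $2^{\Omega(\sqrt n)}$. For our classes, allowing errors is not enough by itself, and the embedding must also be random.

**Open Questions.** Can the lower bound be raised to $2^{\Omega(n)}$ while $\mathsf{dc}_\varepsilon$ stays constant? In our construction, both the vote and the certificate spend $\Theta(g^2)$ bits to obtain a bound of $2^{\Omega(g)}$. Can the upper bound be made polylogarithmic in $1/\varepsilon$?

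## Appendix A. The Random Embedding: Proof of Proposition 6

We first describe a public-coin protocol between a party holding $h=(a,\alpha,v)$ and a party holding $x=(b,\alpha',v')$.

**Verifying the certificate.** The pair $(e(\alpha,\alpha'),v-v')$ is the difference of two vectors, one known to each party. A linear query therefore costs $2\log_2q$ bits. By Lemma 5(ii), the parties can decide the first condition in (1) with error $\varepsilon/2$ using $O(\log(1/\varepsilon))$ bits.

**Finding a majority coordinate.** Suppose that the first condition holds. Put $\delta=\alpha-\alpha'$, and call $i$ *good* if $\delta_i=\mathrm{maj}(\delta)$. The equation $\delta_i=\delta_j$ is equivalent to $\alpha_i-\alpha_j=\alpha'_i-\alpha'_j$, so a seven-bit random hash tests it with one-sided error $2^{-7}$.

We use a random walk in the style of Feige et al. (1994). Keep a candidate $i$ and a counter, initially zero. In each step, if the counter is zero, draw a fresh uniform candidate and set the counter to one. Otherwise, test $\delta_i=\delta_j$ for a fresh uniform $j$. Increment the counter if the test reports equality, and decrement it if not.

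Give the counter a positive sign when the candidate is good and a negative sign otherwise. Conditioned on any history, the signed counter increases by one with probability at least $0.98$, and otherwise decreases by one. By Azuma's inequality, after $O(\log(1/\varepsilon))$ steps it is positive with probability at least $1-\varepsilon/2$. In that case the candidate is good.

**The final threshold.** Represent $\alpha_i,\alpha_i'$ in $\{0,\dots,Q-1\}$. The integer $y=\alpha_i-\alpha'_i-ab$ lies in $(-2Q,Q)$. On this range, the truth value of "$y\bmod Q\in[0,Q/2)$" changes five times. Hence some real polynomial $p$ of degree five is positive at the integers where it is true and negative at those where it is false. For fixed $i$, the matrix $p(\alpha_i-\alpha'_i-ab)$ has rank at most $21$, the number of monomials of degree at most five in $(\alpha'_i,b)$.

Now fix the public coins. The transcripts partition $\Omega\times\Omega$ into $(1/\varepsilon)^{O(1)}$ rectangles. On a rectangle where the certificate was rejected, use the constant $-1$. On any other rectangle, use $p(\alpha_i-\alpha'_i-ab)$, where $i$ is the final candidate. The resulting matrix has rank $(1/\varepsilon)^{O(1)}$, and we factor it as $\langle w(h),\varphi(x)\rangle$. Each entry has the strict sign $h(x)$ with probability at least $1-\varepsilon$ over the coins. ∎

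## Appendix B. The Sign-Rank Lower Bound: Proof of Proposition 7

Matrices in this appendix have rows indexed by instances and columns indexed by hypotheses. Let $\Pi$ be the averaging operator on $\Omega$, all of whose entries are $1/|\Omega|$.

### B.1 A spectral criterion

**Lemma 8.** *Suppose that at most an $\eta$ fraction of the labels $h(x)$ equal $1$, where $\eta\le1$. Suppose also that a real matrix $\Psi$ satisfies $\Psi(x,h)h(x)\ge0$ everywhere and $\|\Psi-\Pi\|\le\eta$. Then $\mathsf{dc}\ge1/(3\eta)$, and every monochromatic rectangle has density at most $\eta$.*

**Proof.** Let $d=\mathsf{dc}$. By the theorem of Forster (2002), there is a representation by unit vectors in $\mathbb R^d$ with $\mathbb E_x\,\varphi(x)\varphi(x)^\top=I/d$. Put $Y(x,h)=\langle w(h),\varphi(x)\rangle$. Then $|Y|\le1$ and $\mathbb E|Y|\ge\mathbb EY^2=1/d$, so $\mathbb EY\le-1/d+2\eta$.

Applying the norm bound to each of the $d$ coordinates, and then Cauchy–Schwarz, gives $\sum_{x,h}(\Psi-\Pi)(x,h)Y(x,h)\le\eta|\Omega|$. Therefore
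$$0\le\frac1{|\Omega|}\sum_{x,h}\Psi(x,h)Y(x,h)\le-\frac1d+3\eta .$$

A rectangle labeled $1$ has density at most $\eta$ by assumption. If $S\times T$ is labeled $-1$, summing $\Psi$ over it gives $0\ge|S||T|/|\Omega|-\eta\sqrt{|S||T|}$. Its density is therefore at most $\eta^2$. ∎

In $\mathcal H_g$, a label $1$ forces $\alpha-\alpha'$ to be constant on $0.99N$ coordinates. The fraction of such labels is at most $2^NQ^{1-0.99N}\le2^{-g}$. It remains to construct $\Psi$ with $\|\Psi-\Pi\|\le2^{-\Omega(g)}$.

### B.2 The two sides of the threshold

Define doubly stochastic operators $R_+$ and $R_-$ by
$$(R_\pm f)(b,\alpha,v)=\mathop{\mathbb E}_{a\in[B],\ \xi\in[Q^{3/4}]}f\big(a,\ \alpha+(ab\pm\xi)\mathbf 1,\ v\big).$$

**Lemma 9.** *For large $g$, we have $\|R_+-R_-\|\le Q^{-1/9}\le2^{-g/9}$.*

**Proof.** Decompose along the characters of $\mathbb Z_Q^N$. Consider a character whose value at $\mathbf 1$ is $\exp(2\pi\mathrm i\theta)$, with $|\theta|\le1/2$. On the corresponding block, $R_+-R_-$ acts on the first coordinate as $m_\theta K_\theta$, where
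$$m_\theta=2\mathrm i\,\mathbb E_\xi\sin(2\pi\theta\xi),\qquad K_\theta(b,a)=B^{-1}\exp(2\pi\mathrm i\theta ab).$$
We have $m_0=0$ and $\|K_\theta\|\le1$. For $\theta\ne0$,
$$|m_\theta|\le\min\big\{2,\ 4\pi|\theta|Q^{3/4},\ (|\theta|Q^{3/4})^{-1}\big\}.$$
If $|\theta|>1/(2B)$, the last bound gives $\|m_\theta K_\theta\|\le2Q^{-1/4}$.

If $0<|\theta|\le1/(2B)$, then $|\sum_b\exp(2\pi\mathrm i\theta(a-a')b)|\le1/(2|\theta||a-a'|)$ for $a\ne a'$. Schur's bound for $K_\theta^*K_\theta$ gives
$$\|K_\theta\|^2\le\frac1B+\frac{1+\ln B}{|\theta|B^2}\le\frac{2+\ln B}{|\theta|Q}.$$
Since $|m_\theta|^2\le8\pi|\theta|Q^{3/4}$, we get $\|m_\theta K_\theta\|^2\le8\pi(2+\ln B)Q^{-1/4}$. ∎

### B.3 Imitating independent inputs by sparse noise

Buhrman et al. (1999) showed that NOR on $N$ bits can be approximated pointwise within $\eta\in[2^{-N},1/3]$ by a polynomial of degree $O(\sqrt{N\log(1/\eta)})$. Let $D=\lfloor\kappa g\rfloor$, for a small constant $0<\kappa\le1/\Delta$. After rescaling, we obtain a polynomial
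$$p(y)=\sum_{S\subseteq[N],\ |S|\le D}\lambda_S\prod_{i\in S}(1-y_i)$$
with $p(0)=1$ and $|p(y)|\le2^{-\Omega(g)}$ at all other points of $\{0,1\}^N$.

Möbius inversion gives $|\lambda_S|\le2^{|S|}$. We may therefore fix $\kappa$ so small that
$$\Lambda:=\sum_S|\lambda_S|\le2^D\sum_{j\le D}\binom Nj\le2^{\min\{\beta/2,\,\gamma\}g}.\tag{2}$$

For $|S|\le D$, let $\mathbb Z_Q^S$ denote the vectors supported in $S$. Every $z\in\mathbb Z_Q^S$ satisfies $|e(\alpha'+z,\alpha')|\le\Delta D\le g$. So Lemma 5(iii) lets us define
$$(\Phi f)(b,\alpha',v')=\sum_{|S|\le D}\ \mathop{\mathbb E}_{z\in\mathbb Z_Q^S}\ \sum_w\lambda_S\,\omega_{e(\alpha'+z,\alpha')}(w)\,f(b,\alpha'+z,v'+w).$$
Write $\Phi=\Phi_+-\Phi_-$ by splitting each coefficient $\lambda_S\omega_e(w)$ into its positive and negative parts. For fixed $z$ and $w$, the substitution in $f$ is a translation, and $e(\alpha'+z,\alpha')$ does not depend on $v'$. Hence all row and column sums of $\Phi_\pm$ are at most $\Lambda2^{\gamma g}$, and
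$$\|\Phi_\pm\|\le2^{2\gamma g}=2^{g/20}.\tag{3}$$

Let $\Pi'$ average over the last two coordinates. We claim that
$$\|\Phi-\Pi'\|\le2^{-\Omega(g)}.\tag{4}$$
Both operators are block diagonal with respect to the characters $\chi$ of $W$.

For $\chi\ne1$, the block of $\Pi'$ is zero. By Lemma 5(iii) and (2), the block of $\Phi$ has absolute row and column sums at most $\Lambda2^{-\beta g}\le2^{-\beta g/2}$.

For $\chi=1$, the block of $\Phi$ is a convolution on $\mathbb Z_Q^N$. Its eigenvalue at a character with support $T\subseteq[N]$ is $\sum_{S\cap T=\emptyset}\lambda_S$, which is the value of $p$ at the indicator vector of $T$. This equals $1$ for $T=\emptyset$, and has absolute value at most $2^{-\Omega(g)}$ otherwise. This proves (4).

### B.4 The witness

Put $\Psi=\Phi_+R_+-\Phi_-R_-$. Both products have nonnegative entries.

Suppose that $\Phi_\pm R_\pm$ is nonzero at $x=(b,\alpha',v')$ and $h=(a,\alpha,v)$. Then
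$$\alpha=\alpha'+z+(ab\pm\xi)\mathbf 1\qquad\text{and}\qquad\big(e(\alpha'+z,\alpha'),\,v-v'\big)\in\mathsf{Cert}$$
for some $1\le\xi<Q/2$ and some $z$ with at most $D<N/2$ nonzero coordinates. Since $e(\alpha,\alpha')=e(\alpha'+z,\alpha')$, the first condition in (1) holds. Also $\mathrm{maj}(\alpha-\alpha')-ab=\pm\xi$ in $\mathbb Z_Q$. Hence $h(x)=\pm1$, respectively, and so $\Psi(x,h)h(x)\ge0$ everywhere.

Finally, $\Pi'R_+=\Pi$, so
$$\Psi-\Pi=(\Phi-\Pi')R_++\Phi_-(R_+-R_-).$$
By (3), (4) and Lemma 9, this has norm at most $2^{-\Omega(g)}+2^{g/20-g/9}=2^{-\Omega(g)}$. Lemma 8 completes the proof. ∎

## Appendix C. Certificates of Sparsity: Proof of Lemma 5

### C.1 Function fields

Let $q$ be a power of $4$ with $\sqrt q\ge5\ell+86$, and write $\mathbb F=\mathbb F_q$. For every power $g$ of $\sqrt q$, there is a function field with full constant field $\mathbb F$, genus at most $g$, and at least $(\sqrt q-1)g$ rational places (Garcia and Stichtenoth, 1996). Among these places, choose disjointly:

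- a place $\infty$;
- a set $\mathcal I$ of $\ell g$ places, which index the blocks of $e$;
- a set $\mathcal T$ of $K=4(\ell+21)g$ test places.

We also write $\mathcal I$ for the divisor that is the sum of its places.

We use the following standard facts about the Riemann–Roch spaces $\mathcal L(D)$ (Stichtenoth, 2009, Chapter 1). First,
$$\deg D+1-g\le\dim\mathcal L(D)\le\max\{0,\deg D+1\}.$$
Second, for an effective divisor $E$, the codimension of $\mathcal L(D-E)$ in $\mathcal L(D)$ is at most $\deg E$, with equality if $\deg(D-E)\ge2g$. Third, a nonzero element of $\mathcal L(D)$ has at most $\deg D$ zeros outside the support of $D$.

Put
$$U=\mathcal L(4g\infty),\qquad A=\mathcal L(20g\infty),\qquad P=\mathcal L(24g\infty).$$
For effective $E$, write $U_E=\mathcal L(4g\infty-E)$, and define $A_E$ and $P_E$ likewise. We say that $s\in U$ *vanishes* at a place $\mathfrak p$, of any degree, if $s\in U_{\mathfrak p}$.

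The next lemma is a form of the classical base-point-free pencil trick.

**Lemma 10.** *(a) Let $N\subseteq U$ be a nonzero subspace, and let $E$ be the largest effective divisor with $N\subseteq U_E$. Then the products $sf$, for $s\in N$ and $f\in A$, span $P_E$.*

*(b) If $E$ is effective, $\deg E\le4g$, and $s\in U$ vanishes at no place of $E$, then $sA+P_E=P$.*

**Proof.** For effective $Z,Z'$ of degree at most $4g$, we have $P_Z\cap P_{Z'}=P_{\max(Z,Z')}$. All the codimensions involved equal the degrees of the divisors, so counting dimensions gives $P_Z+P_{Z'}=P_{\min(Z,Z')}$.

For nonzero $s\in U$, the divisor $Z_s=\mathrm{div}(s)+4g\infty$ is effective of degree $4g$, and $sA=P_{Z_s}$. Part (a) follows since $E$ is the minimum of the $Z_s$ over nonzero $s\in N$. Part (b) is trivial if $E=0$. Otherwise $s\ne0$ and $\min(Z_s,E)=0$. ∎

Let $\mathcal N(j)$ be the number of effective divisors of degree at most $j$. By the Hasse–Weil bound, the curve has at most $4gq^d$ points over $\mathbb F_{q^d}$. Its zeta function therefore satisfies $\sum_{E\ge0}x^{\deg E}\le(1-qx)^{-4g}$ for $0<x<1/q$ (Stichtenoth, 2009, Chapter 5). Hence
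$$\mathcal N(j)\le x^{-j}(1-qx)^{-4g}.\tag{5}$$
In particular, $\mathcal N(4g)=2^{O(g)}$. Also, for every $\gamma'>0$ there is a constant $c>0$ with $\mathcal N(cg)\le2^{\gamma'g}$: first take $x$ small, and then $c$.

Set $J=3q$ and $k=\lfloor g/(4J\log_2q)\rfloor$. Set $t=\lfloor c_1g\rfloor$, where the constant $c_1>0$ is so small that, for large $g$,
$$\mathcal N(3t)\,q^{3t}\le q^{k/2},\qquad\mathcal N(Jt)\le q^g,\qquad2J(J+1)t\le g.\tag{6}$$
In particular, $3t\le k\le g$.

### C.2 Two random choices

**Lemma 11.** *For large $g$, there are $k$-dimensional subspaces $V_1,\dots,V_J\subseteq U$ such that:*

*(a) For every $(s_1,\dots,s_J)\in V_1\times\dots\times V_J$, at least half of the places in $\mathcal T$ are zeros of some $s_i$.*

*(b) For every $i$ and every effective $E$, the codimension of $V_i\cap U_E$ in $V_i$ equals $\deg E$ if $\deg E\le3t$, and exceeds $t$ otherwise.*

**Proof.** Let the $V_i$ be the images of independent uniformly random linear maps $\mathbb F^k\to U$. Since $\dim U>3g$, these maps are injective with probability $1-o(1)$.

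For (a), it suffices to consider tuples of nonzero vectors of $\mathbb F^k$. The images $s_i$ of such a tuple are independent and uniform in $U$. Their values at any $g$ given test places are independent and uniform, and so are all nonzero with probability $(1-1/q)^{Jg}\le\exp(-3g)$. If (a) fails for the tuple, this event occurs for at least $\binom{K/2}g\ge4^{-g}\binom Kg$ sets of $g$ places. By Markov's inequality, the failure probability is at most $4^g\exp(-3g)\le2^{-g}$. There are at most $q^{Jk}\le2^{g/4}$ tuples.

For (b), the codimension is the rank of a uniformly random map $\mathbb F^k\to U/U_E$.

- If $\deg E\le3t$, the target has dimension $\deg E$, and the map fails to be onto with probability at most $q^{3t-k}$. By (6), we can take a union bound.
- If $3t<\deg E\le4g$, the target has dimension at least $3t$. Indeed, its dimension is $\deg E$ when $\deg E\le2g$, and otherwise $\dim U_E\le2g$. A random $3t\times3t$ matrix has rank at most $t$ with probability at most $q^{6t^2-9t^2}$. This beats the $2^{O(g)}$ choices of $E$.
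- If $\deg E>4g$, then $U_E=0$ and the codimension is $k>t$. ∎

A *seed* is a tuple
$$u=\big(s_0,\ (s_{d,i})_{d\in\{1,2\},\,i\in[J]}\big),\qquad s_0\in\mathcal L(2g\infty),\quad s_{d,i}\in V_i.$$
The seeds form a space $\mathcal U$ of dimension at most $2g+1+2Jk\le3g$. Identify $\mathcal U\times\mathbb F^g$ with $\mathbb F^m$, where $m\le4g$.

Write $A^2=A\oplus A$. A linear functional on $A^2$ has two *components* in $A^*$. We call it *$E$-local* if it vanishes on $A_E\oplus A_E$.

**Lemma 12.** *For large $g$, there are invertible linear maps $G_1,\dots,G_J:A^2\to A^2$ and a linear map $\mu:A^2\to\mathbb F^m$ with the following property. Let $E$ be effective with $\deg E\le Jt$, and let $j\ge1$. For $l\in[j]$, let $\phi_l,\psi_{l,1},\dots,\psi_{l,J}$ be $E$-local functionals, and let $\nu_l\in(\mathbb F^m)^*$. If the $j$ tuples $(\psi_{l,1},\dots,\psi_{l,J},\nu_l)$ are linearly independent, then the $2j$ components of the functionals*
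$$\phi_l+\sum_i\psi_{l,i}G_i+\nu_l\mu\qquad(l\in[j])$$
*span a space of dimension greater than $j$.*

**Proof.** Choose all the maps independently and uniformly among linear maps. For fixed data as in the statement, linear independence makes the $j$ displayed functionals independent and uniform. Their components form a uniform $2j\times\dim A$ matrix. It has rank at most $j$ with probability at most $q^{-j(\dim A-2j)}$.

For fixed $E$, the data for one index $l$ range over a space of dimension at most $2J(J+1)t+m\le5g$. In particular $j\le5g$. As $\dim A\ge19g$, the total failure probability is at most
$$\mathcal N(Jt)\sum_{j\ge1}q^{5gj}q^{-9gj}=o(1).$$
All the $G_i$ are invertible with probability at least $4^{-J}$, which does not depend on $g$. ∎

### C.3 The certificates, and proof of (i)

For each $\tau\in\mathcal I$, choose $f_\tau\in\mathcal L(2g\infty+\tau)\setminus\mathcal L(2g\infty)$. Encode $e$ linearly as
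$$\hat e=\sum_{\tau\in\mathcal I}e_\tau f_\tau\in\mathcal L(2g\infty+\mathcal I)^g.$$
The only pole of $f_\tau$ in $\mathcal I$ is a simple pole at $\tau$. So, for $s_0\in\mathcal L(2g\infty)$,
$$s_0\hat e\in A^g\quad\Longleftrightarrow\quad s_0(\tau)=0\text{ whenever }e_\tau\ne0.\tag{7}$$

Let $\mathcal C=\mathbb F^2\otimes A\otimes A$. We view $c\in\mathcal C$ as an $\mathbb F^2$-valued function $c(y_1,y_2)$, with rows $c(y_1,\cdot)$ and columns $c(\cdot,y_2)$ in $A^2$. For a linear map $T$ on $A^2=\mathbb F^2\otimes A$, let $T^{(d)}$ apply $T$ to the factor $\mathbb F^2$ together with the $d$-th factor $A$. Thus $T^{(1)}$ acts on each column, and $T^{(2)}$ acts on each row. In particular, $\mu^{(2)}c\in A^m$ is a function of $y_1$.

Put
$$W=(\mathbb F^2\otimes P\otimes A)^J\times(\mathbb F^2\otimes A\otimes P)^J\times A^m,$$
which has dimension $O(g^2)$. Write its elements as $w=((w_{1,i}),(w_{2,i}),w_0)$. A seed $u$ defines maps $T_{d,i}:A^2\to P^2$ by
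$$T_{d,i}f=f+s_{d,i}\cdot G_if.$$
We let $(e,w)\in\mathsf{Cert}$ if there are a seed $u$ with $s_0\ne0$ and an element $c\in\mathcal C$ such that
$$w_{d,i}=T_{d,i}^{(d)}c\quad\text{for all }d,i,\qquad w_0=\mu^{(2)}c+(u,\ s_0\hat e).\tag{8}$$
Here the coordinates of $u$ are regarded as constant functions.

If (8) holds, then $s_0\hat e\in A^g$. A nonzero $s_0$ has at most $2g$ zeros in $\mathcal I$, so (7) proves (i).

### C.4 The test: proof of (ii)

**Testing a given seed.** Suppose for now that we also have linear queries to some seed $u$. We give a test with $O(1)$ queries that always accepts if (8) has a solution $c$ for this $u$, and otherwise rejects with probability at least $1/8$.

Call $\tau\in\mathcal T$ *$d$-clean* if $s_{d,i}(\tau)=0$ for some $i$. Using the least such $i$, define $\mathrm{row}_\tau=w_{1,i}(\tau,\cdot)$ for a $1$-clean place, and $\mathrm{col}_\tau=w_{2,i}(\cdot,\tau)$ for a $2$-clean place. Both lie in $A^2$.

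If (8) holds, these are the corresponding row and column of $c$. Every $1$-clean $\tau$ then satisfies
$$w_{2,i}(\tau,\cdot)=T_{2,i}\,\mathrm{row}_\tau\ \ \text{for all }i,\qquad w_0(\tau)=\mu(\mathrm{row}_\tau)+\big(u,\ s_0(\tau)\hat e(\tau)\big),\tag{9}$$
and every $2$-clean $\tau$ satisfies
$$w_{1,i}(\cdot,\tau)=T_{1,i}\,\mathrm{col}_\tau\ \ \text{for all }i.\tag{10}$$

The test draws $\tau,\tau'\in\mathcal T$ independently and reads all functions of the seed at both places. It then checks whichever of (9) and (10) apply to $\tau$. The identities in $P^2$ are checked at $\tau'$, and the identity in $\mathbb F^m$ is checked against a random linear functional. Once the values of the seed are known, these checks take $O(J)$ linear queries. A false identity is detected with probability at least $1/2$, since $24g\le K/2$.

Let $Z_1$ be the set of $1$-clean places satisfying (9), and $Z_2$ the set of $2$-clean places satisfying (10). If either has fewer than $K/4$ elements, Lemma 11(a) shows that the test rejects with probability at least $1/8$.

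Otherwise both have more than $(20+\ell)g$ elements. An element of $\mathcal L(20g\infty+\mathcal I)$, and in particular of $A$, is then determined by its values on either set. For $\tau\in Z_1$ and $\sigma\in Z_2$, apply (9) with the index $i$ that defines $\mathrm{col}_\sigma$. Since $s_{2,i}(\sigma)=0$, we get
$$\mathrm{col}_\sigma(\tau)=w_{2,i}(\tau,\sigma)=\mathrm{row}_\tau(\sigma).$$
These values form an array on $Z_1\times Z_2$ whose rows and columns are restrictions of elements of $A^2$. Such an array is the restriction of some $c\in\mathcal C$. By uniqueness, $c(\tau,\cdot)=\mathrm{row}_\tau$ for $\tau\in Z_1$, and $c(\cdot,\sigma)=\mathrm{col}_\sigma$ for $\sigma\in Z_2$.

Now (9) says that the equations for $w_{2,i}$ and $w_0$ in (8) hold for all $y_1\in Z_1$. Their dependence on $y_1$ is through $\mathcal L(20g\infty+\mathcal I)$, so they hold identically. In the same way, (10) gives the equations for $w_{1,i}$. Thus (8) has a solution.

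**Finding the seed.** Draw $i\in[J]$ and $\tau_0\in\mathcal T$ uniformly, and let $u$ be the $\mathcal U$-part of
$$w_0(\tau_0)-\mu\big(w_{1,i}(\tau_0,\cdot)\big).$$
This is a linear function of $w$, so we have linear queries to $u$. Reject if a random linear functional of its component $s_0$ is zero. Otherwise run the preceding test $L$ times, where $L$ is a constant with $(7/8)^L\le1/(8J)$. Accept if every run accepts.

Suppose that $(e,w)\in\mathsf{Cert}$, and fix a witnessing seed. We recover this seed whenever its function $s_{1,i}$ vanishes at $\tau_0$. By Lemma 11(a), this has probability at least $1/(2J)$. So we accept with probability at least $1/(4J)$.

If $(e,w)\notin\mathsf{Cert}$, every candidate seed either has $s_0=0$ or admits no solution of (8). So we accept with probability at most $1/(8J)$. Repeating $O(\log(1/\varepsilon))$ times and comparing the frequency of acceptance with $3/(16J)$ proves (ii).

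### C.5 A sieve weight

By (5), we can choose a constant $c_2>0$ such that, for large $g$, the integer $r=\lfloor c_2g\rfloor$ satisfies
$$r\le t,\qquad\mathcal N(r)^{2J}\le\min\{2^{\gamma g},\,q^{t/2}\}.\tag{11}$$
Let $I_{\mathfrak p}(s)$ be the indicator that $s$ vanishes at $\mathfrak p$.

The following weight is a function field analogue of the truncated Ramanujan expansion of the von Mangoldt function (Heath-Brown, 1985). Green (2022) uses that expansion in proving a van der Corput property of the shifted primes.

**Lemma 13.** *For each $i$ there is $\rho_i:V_i\to\mathbb R$ with $\mathbb E\rho_i=1$ and $|\rho_i|\le\mathcal N(r)$ such that, for every character $\chi$ of $V_i$ and every place $\mathfrak p$ of degree at most $t$,*
$$|\mathbb E[\rho_i\chi]|\le1\qquad\text{and}\qquad|\mathbb E[\rho_iI_{\mathfrak p}\chi]|\le2^{-r}.$$

**Proof.** Write $|\mathfrak p|=q^{\deg\mathfrak p}$, and define
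$$\xi_{\mathfrak p}=\frac{1-|\mathfrak p|I_{\mathfrak p}}{|\mathfrak p|-1},\qquad\rho_i=\sum_{\deg S\le r}\ \prod_{\mathfrak q\in S}\xi_{\mathfrak q}.$$
The sum is over sets $S$ of places of total degree at most $r$. Since $|\xi_{\mathfrak p}|\le1$, we have $|\rho_i|\le\mathcal N(r)$.

For $\deg\mathfrak p\le t$, the function $I_{\mathfrak p}$ is the average of the $|\mathfrak p|$ characters of $U/U_{\mathfrak p}$. Hence $-\xi_{\mathfrak p}$ is the average of the nontrivial ones.

By Lemma 11(b), the map $V_i\to\bigoplus_{\mathfrak q\in S}U/U_{\mathfrak q}$ is onto whenever $\deg S\le3t$. So different products of these characters are different on $V_i$, provided that together they involve places of total degree at most $3t$. In particular, all characters in the expansion of $\rho_i$ are distinct. Each coefficient has absolute value at most $1$, and the constant coefficient is $1$.

Where $I_{\mathfrak p}=1$, we have $\xi_{\mathfrak p}=-1$. There the term of a set containing $\mathfrak p$ cancels the term of the same set without $\mathfrak p$. Thus
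$$\rho_iI_{\mathfrak p}=I_{\mathfrak p}\sum_{\substack{S\not\ni\mathfrak p\\ r-\deg\mathfrak p<\deg S\le r}}\ \prod_{\mathfrak q\in S}\xi_{\mathfrak q}.$$
The characters in this expansion are again distinct, since $2r+t\le3t$. Each coefficient has absolute value
$$|\mathfrak p|^{-1}\prod_{\mathfrak q\in S}(|\mathfrak q|-1)^{-1}\le2^{-\deg\mathfrak p-\deg S}\le2^{-r}.\qquad∎$$

### C.6 The signed measure: proof of (iii)

Let $|e|\le g$. Since $\dim\mathcal L(2g\infty)>g$, we can fix a nonzero $s_0$ that vanishes wherever $e_\tau\ne0$. By (7), each choice of $s=(s_{d,i})$ and $c\in\mathcal C$ defines through (8) a valid certificate $w(s,c)\in W$. Put
$$\rho(s)=\prod_{d,i}\rho_i(s_{d,i}),\qquad\omega_e(w)=\mathbb E_{s,c}\big[\rho(s)\cdot\mathbb 1\{w(s,c)=w\}\big].$$
Lemma 13 and (11) give $\sum_w\omega_e(w)=1$ and $\sum_w|\omega_e(w)|\le2^{\gamma g}$.

Fix a nontrivial additive character $\zeta$ of $\mathbb F$. Every nontrivial character of $W$ has the form $\chi=\zeta\circ\theta$, for a nonzero linear functional $\theta=((\theta_{1,i}),(\theta_{2,i}),\nu)$. Define functionals on $\mathcal C$ by
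$$\phi_d(c)=\sum_i\theta_{d,i}(c),\qquad\psi^{z}_{d,i}(c)=\theta_{d,i}\big(z(y_d)\,c\big)\quad(z\in V_i).$$
Then $\theta(w(s,c))=\Theta_s(c)+\nu(u,s_0\hat e)$, where
$$\Theta_s=\sum_{d=1}^2\Big(\phi_d+\sum_i\psi_{d,i}^{s_{d,i}}G_i^{(d)}\Big)+\nu\mu^{(2)}.$$
Both $\Theta_s$ and $\nu(u,s_0\hat e)$ are affine in $s$. Let $\mathcal E=\{s:\Theta_s=0\}$. Averaging over $c$ gives
$$\sum_w\omega_e(w)\chi(w)=\mathbb E_s[\rho(s)F(s)],\qquad F(s)=\mathbb 1\{s\in\mathcal E\}\,\zeta\big(\nu(u,s_0\hat e)\big).\tag{12}$$
We may assume that $\mathcal E$ is nonempty. It is then an affine subspace, so the absolute values of the Fourier coefficients of $F$ sum to $1$.

Let $N_{d,i}=\{z\in V_i:\psi^z_{d,i}=0\}$. There are two cases.

**Case 1: some $N_{d,i}$ has codimension greater than $t$ in $V_i$.** Fix all the other functions in $s$. Since $G_i$ is invertible, the equation $\Theta_s=0$ confines $s_{d,i}$ to at most one coset of $N_{d,i}$. Hence $\mathcal E$ has density at most $q^{-t}$. By (11), the quantity (12) has absolute value at most $q^{-t/2}$.

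**Case 2: every $N_{d,i}$ has codimension at most $t$.** We show that a single function $s_{d,i}$ vanishes at a single place throughout $\mathcal E$.

Each $N_{d,i}$ is nonzero, since $t<k$. Let $E_{d,i}$ be the largest effective divisor with $N_{d,i}\subseteq U_{E_{d,i}}$. Lemma 11(b) gives $\deg E_{d,i}\le t$. Put $E_d=\sum_iE_{d,i}$, which has degree at most $Jt$.

For a functional $Y$ on one of our tensor spaces and $f\in A$, define the *slice* $Y[f]_d$ by fixing the factor in the variable $y_{3-d}$ to be $f$. It is a functional on $A^2$ or $P^2$ in the variable $y_d$. By Lemma 10(a), every slice $\theta_{d,i}[f]_d$ vanishes on $P_{E_{d,i}}\oplus P_{E_{d,i}}$. Consequently, all the slices $\phi_d[f]_d$ and $\psi^z_{d,i}[f]_d$ are $E_d$-local.

**Claim.** *Suppose that $\phi'_d,\psi'_{d,i}\in\mathcal C^*$ and $\nu'\in(A^m)^*$ satisfy*
$$\sum_{d=1}^2\Big(\phi'_d+\sum_i\psi'_{d,i}G_i^{(d)}\Big)+\nu'\mu^{(2)}=0.$$
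*Suppose that all slices $\phi'_d[f]_d$ and $\psi'_{d,i}[f]_d$ are $E_d$-local. Suppose also that $\phi'_d[f]_d=0$ whenever $\psi'_{d,i}[f]_d=0$ for all $i$. Then $\nu'=0$ and every $\psi'_{d,i}=0$.*

*Proof.* Put
$$X=\phi'_1+\sum_i\psi'_{1,i}G_i^{(1)}=-\Big(\phi'_2+\sum_i\psi'_{2,i}G_i^{(2)}+\nu'\mu^{(2)}\Big).$$
Let $p_d$ be the rank of the tensor $X$ when it is viewed as a matrix, with the $d$-th factor $A$ on one side and the other two factors on the other. Since row rank equals column rank, the slices $X[f]_d$ form a space of dimension $p_{3-d}$, while their components span a space of dimension $p_d$.

Let $j_1$ be the rank of the linear map $f\mapsto(\psi'_{1,i}[f]_1)_i$. We have
$$X[f]_1=\phi'_1[f]_1+\sum_i\psi'_{1,i}[f]_1\,G_i.$$
By assumption, this is zero on the kernel of that map, so $p_2\le j_1$. If $j_1>0$, apply Lemma 12 to $j_1$ choices of $f$ with independent images, taking all $\nu_l=0$. It gives $p_1>j_1$.

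Similarly, define $\nu'[f]\in(\mathbb F^m)^*$ by $v\mapsto\nu'(fv)$, and let $j_2$ be the rank of $f\mapsto((\psi'_{2,i}[f]_2)_i,\nu'[f])$. We have
$$-X[f]_2=\phi'_2[f]_2+\sum_i\psi'_{2,i}[f]_2\,G_i+\nu'[f]\,\mu.$$
As before, $p_1\le j_2$, and $p_2>j_2$ if $j_2>0$.

Thus $j_1>0$ implies $j_2>j_1$, and $j_2>0$ implies $j_1>j_2$. This forces $j_1=j_2=0$. ∎

Fix $s^*\in\mathcal E$. Suppose that, for every $(d,i)$, the function $s^*_{d,i}$ vanishes at no place of $E_{d,i}$. By Lemma 10(b),
$$\psi_{d,i}^{s^*_{d,i}}[f]_d=0\quad\text{implies}\quad\theta_{d,i}[f]_d=0.$$
The Claim therefore applies to the equation $\Theta_{s^*}=0$. It gives $\nu=0$ and, by the same implication, $\theta_{d,i}=0$ for all $d,i$. This contradicts $\theta\ne0$.

So there are a pair $(d,i)$ and a place $\mathfrak p$ of $E_{d,i}$ at which $s^*_{d,i}$ vanishes. For any $s\in\mathcal E$, apply the Claim to $\Theta_s-\Theta_{s^*}=0$, with $\phi'_1=\phi'_2=0$ and $\nu'=0$. It gives
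$$s_{d,i}-s^*_{d,i}\in N_{d,i}\subseteq U_{\mathfrak p}.$$
Hence $s_{d,i}$ vanishes at $\mathfrak p$ throughout $\mathcal E$. In other words, $F(s)=I_{\mathfrak p}(s_{d,i})F(s)$.

Substitute this identity into (12) and expand $F$ in characters. For each character, the expectation is a product over the $2J$ functions in $s$. By Lemma 13, the factor for $(d,i)$ has absolute value at most $2^{-r}$, and every other factor has absolute value at most $1$. So (12) has absolute value at most $2^{-r}$.

In both cases, (12) is bounded by $\max\{q^{-t/2},2^{-r}\}\le2^{-\beta g}$ for a constant $\beta>0$. This proves (iii), and with it Lemma 5. ∎

## Appendix D. Consequences: Proofs of Corollaries 3 and 4

**Proof of Corollary 3.** Take the disjoint union of the domains of the classes $\mathcal H_g$, and extend each hypothesis by $-1$ outside its own domain. By Proposition 7, the union of these classes has $\mathsf{dc}=\infty$.

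Let $(\varphi_g,w_g)$ be the random maps of Proposition 6, padded to a common dimension. Independently for each $g$, draw a uniform standard basis vector $z_g\in\mathbb R^{\lceil1/\varepsilon\rceil}$. For $h\in\mathcal H_g$ and $x$ in the domain of $\mathcal H_{g'}$, put
$$\varphi(x)=\big(z_{g'}\otimes\varphi_{g'}(x),\ z_{g'}\big),\qquad w(h)=\big(z_g\otimes w_g(h),\ z_g-\mathbf 1\big).$$
If $g=g'$, the inner product is $\langle w_g(h),\varphi_g(x)\rangle$. If $g\ne g'$, it is $-1$ unless $z_g=z_{g'}$. In either case the error probability is at most $\varepsilon$. ∎

**Proof of Corollary 4.** Bindua et al. (2026, Theorem 1.3) show that a sign matrix of $\varepsilon$-approximate sign-rank at most $d$, where $d\ge2$, has a monochromatic rectangle of density at least $d^{-O_\varepsilon(d^2)}$. Repeating rows or columns does not change approximate sign-rank. So Proposition 7 gives $d^2\log d=\Omega_\varepsilon(g)=\Omega_\varepsilon(\sqrt n)$, which is the stated bound. ∎
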